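\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\ka}{\kappa}
\newcommand{\La}{\Lambda}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\textsc{#1}}:\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{\Large\bf Zeros of Averaged Characteristic Polynomials\\
of Complex Matrix Models with a Typical Smooth Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for almost every potential $Q$ the zeros of the averaged
characteristic polynomial of the complex eigenvalue model with weight
$e^{-NQ}$ follow the two-dimensional eigenvalue density. This contrasts
with the solved examples, where they collapse onto points or curves.
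``Almost every'' refers to an arbitrarily small, $N$-independent random
perturbation of any $C^3$ potential of more than logarithmic growth. The
perturbation can be $C^\infty$, but is not analytic. Inside the spectrum
the result holds down to distances slightly above the mean level spacing.
It extends to all products of characteristic polynomials and their
conjugates, for almost all values of the remaining arguments. As a
consequence these averages factorize to leading exponential order, in the
mean over their arguments. For our perturbations of finite smoothness, and
a density that is positive on its support, the correction to the exponent
is of exact order $\sqrt{N\log N}$.
\end{abstract}

\section{Introduction}

Averages of characteristic polynomials connect random matrices to
orthogonal polynomials, and they serve as partition functions in matrix
models of Quantum Chromodynamics (QCD). For unitary ensembles of hermitian
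matrices the average of one determinant is the orthogonal polynomial of
degree $N$, and its zeros have the same large-$N$ density as the
eigenvalues. Akemann and Vernizzi \cite{AV}, who computed all products of
characteristic polynomials for models with complex eigenvalues, pointed
out that this link is lost in the plane. In the Ginibre ensemble the
average is $z^N$, although the eigenvalues fill a disc.

Later work has supported their observation. For Gaussian weights with
harmonic polynomial terms or point charges the zeros were conjectured
\cite{Elbau,BH}, and in several cases proved \cite{BK,BBLM,LY}, to
condense on a system of curves called the mother body. Lee and Yang
\cite{LY} contrast this with the eigenvalue density, and show that the
curves can jump under a small change of the weight. For more general
potentials, analytic near the edge, the polynomials are understood outside
the spectrum and near its boundary \cite{HW,Hed}. Much is also known
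about moments of the modulus of the determinant, see \cite{LW} and
references there. When its phase is kept, the solved models show
exponentially large cancellations. In QCD with a chemical potential these
cause the failure of the replica trick without conjugate quarks
\cite{Steph} and the large oscillations of the unquenched density
\cite{AOSV}.

In this article we ask whether the mismatch between zeros and eigenvalues
is typical of complex eigenvalue models. We find that it is exceptional.
After adding to the potential one fixed random function, which can be
arbitrarily small and smooth, the zeros almost surely fill the spectrum
with exactly the eigenvalue density. We are not aware of an earlier example
in which the zeros reproduce a two-dimensional eigenvalue density.

Two lines of work are close to ours. First, small noise is known to
restore the expected spectrum of a non-normal operator
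\cite{Sniady,HS,BMS}, in particular of a Toeplitz operator
\cite{Vogel,Oltman}. The zeros of an orthogonal polynomial are the
eigenvalues of such an operator, the truncated multiplication by $z$. In
those works the noise is added to the operator, whereas we may only change
the positive weight. Second, Christ \cite{Ch13} showed that Bergman kernels
of smooth positively curved metrics decay off the diagonal faster than
$e^{-A\sqrt{N\log N}}$ for every $A$, and he constructed metrics showing
that this is optimal along a subsequence \cite{Ch03}. We will meet the
same scale.

Our technique is to average over a single coupling at a time, as in the
theory of Anderson localization \cite{Wegner}. We combine this with an
exact identity for the density in the presence of determinants. The
underlying picture, that repeated weak scattering destroys Gaussian decay
in a magnetic field, goes back to Shklovskii \cite{Shk}.

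The plan is the following. Section \ref{zeros} contains the definitions,
the theorem on the zeros and its proof. In Section \ref{appl} we apply it
to large-$N$ factorization and to the average phase. Section \ref{sharp}
shows that the error term found there cannot be improved.

\section{Zeros of products of characteristic polynomials}\label{zeros}

We call a real function $Q$ on $\C$ \emph{admissible} if it is $C^3$ and
$Q(z)/\log|z|\to\infty$ as $|z|\to\infty$. With $w=e^{-NQ}$ and the
Vandermonde determinant $\Delta_N$, expectation values are
\be
\langle{\cal O}\rangle_N\equiv\frac1{{\cal Z}_N}\int\prod_{i=1}^N
\big(d^2z_i\,w(z_i)\big)\,|\Delta_N(z)|^2\,{\cal O}\ .
\ee
We regard the $z_i$ as the eigenvalues of a normal matrix $J$. Norms and
orthogonality refer to $L^2(w\,d^2z)$, and $\Po_n$ is the space of
polynomials of degree less than $n$. As in \cite{AV}, $\tilde P_n$ are the
monic orthogonal polynomials, $h_n=\|\tilde P_n\|^2$,
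$P_n=h_n^{-1/2}\tilde P_n$, and
$\ka_n(v,\bar u)=\sum_{i<n}P_i(v)\overline{P_i(u)}$.

We need some standard facts \cite{ST,HM}. The limiting eigenvalue
distribution is the equilibrium measure $\sigma$. It has compact support
$S$ and density $\nabla^2Q/4\pi$ there. Its potential $U$ has a bounded,
locally Lipschitz gradient. After adding a constant to $Q$, which changes
no expectation value,
\be
U(z)\equiv\int\log|z-\zeta|\,d\sigma(\zeta)\ ,\qquad
Q\ge2U\ \mbox{ on }\C\ ,\qquad Q=2U\ \mbox{ on }S\ .
\ee
We write $S_t$ for the closed $t$-neighbourhood of $S$, $D(x,\rho)$ for a
disc and $|\cdot|$ for the area of a set. Note that $Q-2U\le Ct^2$ on
$S_t$ for $t\le1$.

Next we define a typical potential. Fix $0<\epsilon\le1$, a smooth
function $\varphi\not\equiv0$ with $0\le\varphi\le1$ supported in the unit
disc, and a sequence with $14\log n\le\La_n=o(n)$. Given an admissible
$Q_0$ we put
\be
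Q(z)=Q_0(z)+\epsilon\sum_{n\ge2}e^{-\La_n}
\sum_{m\in\mathbb Z+i\mathbb Z}t_{n,m}\,\varphi(n^4z-m)\ ,
\label{Q}
\ee
where the $t_{n,m}$ are independent and uniform in $[-1,1]$. Derivatives
of order $j$ of the $n$-th layer are $O(\epsilon n^{4j}e^{-\La_n})$, so
$Q$ is admissible. For $\La_n=(4s+2)\log n$ with an integer $s\ge3$, the
perturbation has $C^s$ norm $O(\epsilon)$. If $\La_n/\log n\to\infty$,
however slowly, this holds for every $s$. The couplings are drawn once and
then kept for all $N$. The brackets $\langle\cdot\rangle_N$ do not average
over them, and $\sigma$, $S$, $U$ belong to $Q$. We set
\be
r_N\equiv\sqrt{\La_N/N}\ ,\qquad
\delta_N\equiv r_N+|S_{2r_N}\setminus S|\ .
\ee
Both tend to zero, since $S$ is compact.

For fixed positive integers $k_a,l_b$ and arguments $y=(v,u)\in\C^d$ we
consider
\begin{align}
F_N(y)&\equiv\Big\langle\prod_a\det[v_a-J]^{k_a}
\prod_b\det[\bar u_b-J^\dagger]^{l_b}\Big\rangle_N\ ,\label{F}\\
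\Phi_N(y)&\equiv\log|F_N(y)|-N\sum_ak_aU(v_a)-N\sum_bl_bU(u_b)\ .
\label{Phi}
\end{align}
Either product may be empty. We put $K=\sum k_a$, $L=\sum l_b$ and
$M=\max(K,L)$. When $v_1$ is present we write $y=(v_1,y')$ and $k=k_1$.

\head{Theorem 1}
\emph{Let $Q_0$ be admissible and let $Q$ be given by eq.~(\ref{Q}). With
probability one the following holds for all exponents and for Lebesgue
almost every $y'$. Let $\nu_N$ count the zeros of $z\mapsto F_N(z,y')$
with multiplicity. Then $\nu_N/(kN)\to\sigma$ weakly. More precisely,
there is a constant $C$ such that for all large $N$
\begin{align}
|\nu_N(D)-kN\sigma(D)|&\le CN\delta_N
&&\mbox{for every disc }D\ ,\label{global}\\
|\nu_N(D)-kN\sigma(D)|&\le C\rho\sqrt{N\La_N}
&&\mbox{for every disc }D\subset S\mbox{ of radius }\rho\ge r_N\ .
\label{local}
\end{align}}

Some comments are in order. For a single determinant there is no $y'$ and
$F_N=\tilde P_N$, so the theorem describes the zeros of the orthogonal
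polynomials. Nothing is assumed about the topology or the boundary of $S$.
Where the density is positive, eq.~(\ref{local}) determines the number of
zeros as soon as $\rho\gg r_N$. For $C^s$ perturbations this scale exceeds
the mean level spacing only by a factor of order $\sqrt{\log N}$. Finally,
the law of the perturbation does not depend on $Q_0$. This is the meaning
of ``almost every'' in function spaces known as prevalence \cite{HSY}.

The mechanism is easiest to see for a single determinant. When
$\det[z-J]$ is included in the weight, the one-point density becomes the
complex function (cf.\ \cite{AOSV})
\be
R(\zeta)=w(\zeta)\Big[\ka_{N+1}(\zeta,\bar\zeta)
-\ka_{N+1}(z,\bar\zeta)\,\frac{\tilde P_N(\zeta)}{\tilde P_N(z)}\Big]\ .
\label{R1}
\ee
It is a logarithmic derivative with respect to the weight, and a
logarithmic derivative can be huge only for a small set of couplings. A
bound on $R$ in turn prevents $|\tilde P_N|e^{-NU}$ from varying quickly,
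which ties the zeros to $\sigma$.

\head{Proof}
We proceed in four steps, of which only the second uses randomness.
Throughout, $N$ is large, $r=r_N$ and $\La=\La_N=Nr^2$. All arguments lie
in a fixed disc $B$ of integer radius about the origin, which outside
Subsection \ref{random} is taken to contain $S_1$. Positive constants
$c,C$ may change from line to line. They may depend on the potential, the
exponents and $B$, but not on $N$ or $y$. There are only countably many
choices of $B$ and the exponents, so we may fix them.

\subsection{Bounds valid for every potential}

\head{Lemma 1}
\emph{For admissible $Q$ the following hold uniformly for $z,\zeta,y$ in
bounded sets.
\begin{itemize}
\item[(i)] $|p^{(j)}(z)|\le N^C\|p\|e^{NU(z)}$ for $p\in\Po_{N+M}$ and
$j\le M$.
\item[(ii)] There is a polynomial $p_\zeta$ of degree at most $N$ with
$p_\zeta(\zeta)=e^{NU(\zeta)}$ and $|p_\zeta|\le N^Ce^{NU}$ on $\C$.
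\item[(iii)] $h_n\le N^C$ for $N\le n<N+M$.
\item[(iv)] $\Phi_N(y)\le C\log N$.
\end{itemize}}

\head{Proof}
On a disc of radius $1/N$ in a bounded region, $w$ and $e^{NU}$ vary by a
bounded factor. The mean value inequality therefore gives
$|p|\le CN\|p\|e^{NU}$ on $S$. Outside $S$ the function
$\log|p|-(N+M)U$ is subharmonic and bounded above. The maximum principle
and Cauchy's estimate give (i).

Let $V$ be subharmonic and Lipschitz with $V=\log(1+|z|)+O(1)$, and set
$\Omega=2(n-3)(V-V(\zeta))+2\log|z-\zeta|$. Take a cutoff $\chi$ supported
in $D(\zeta,1/n)$ and equal to one on $D(\zeta,1/2n)$, with
$|\nabla\chi|\le Cn$. As $\Omega$ is subharmonic, H\"ormander's theorem
\cite[Thm.~4.4.2]{Hor} provides a solution of
$\bar\partial g=\bar\partial\chi$ with
\be
\int|g|^2e^{-\Omega}(1+|z|^2)^{-2}
\le\int|\bar\partial\chi|^2e^{-\Omega}\le Cn^2\ .
\ee
The singularity of $e^{-\Omega}$ forces $g(\zeta)=0$. Hence $p=\chi-g$ is
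entire, $p(\zeta)=1$, and $\int|p|^2e^{-2n(V-V(\zeta))}\le Cn^2$. By the
mean value inequality $|p|\le Cn^2e^{n(V-V(\zeta))}$, so $p$ is a
polynomial of degree at most $n$. The choice $V=U$ proves (ii).

For $V(z)=U(1/z)+\log|z|$ and $\zeta=0$, where $V(0)=0$, we obtain a monic
polynomial $z^np(1/z)$ bounded by $Cn^2e^{nU}$. Now
\be
e^{2NU}w\le e^{2U-Q}\ ,
\label{tail}
\ee
and the right hand side decays faster than any power. This proves (iii),
since $h_n$ is the least squared norm of a monic polynomial of degree $n$.

For (iv) we use the theorem of \cite{AV}. If all exponents equal one, the
arguments are distinct and $K\ge L$, it states
\be
F_N=\frac{\prod_{i=N}^{N+K-1}h_i^{1/2}\prod_{j=N}^{N+L-1}h_j^{1/2}}
{\Delta_K(v)\,\Delta_L(\bar u)}\det_{1\le l,m\le K}[b_m(v_l)]\ ,\qquad
b_m=\begin{cases}\ka_{N+L}(\cdot,\bar u_m)&m\le L\\
P_{N+m-1}&m>L\ .\end{cases}
\label{AV}
\ee
The case $K<L$ is its complex conjugate. By (i) and (iii),
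$|F_N\Delta_K\Delta_L|$ is at most
$N^C\exp[N\sum U(v_i)+N\sum U(u_j)]$. For general exponents and arguments
we repeat each argument according to its exponent, and average each of the
$K+L$ variables over a circle of radius $1/N$ about its value. This can
only increase $\log|F_N|$. The averages of $\log|v_i-v_j|$ and
$\log|u_i-u_j|$ are at least $-\log N$, and (iv) follows.\done

\subsection{The density in the presence of determinants}\label{random}

Put $\alpha(\zeta)=\prod_a(v_a-\zeta)^{k_a}$ and
$\beta(\zeta)=\prod_b(u_b-\zeta)^{l_b}$. Let
$G_{ji}=\int\zeta^i\bar\zeta^j\alpha\bar\beta w$ for $0\le i,j<N$, and let
$G^0$ be the same matrix for $\alpha=\beta=1$. Expanding the Vandermonde
determinants gives $F_N=\det G/\det G^0$. When $F_N(y)\ne0$ we define
\be
T(\zeta,\bar\eta)\equiv\alpha(\zeta)\overline{\beta(\eta)}
\sum_{i,j}(G^{-1})_{ij}\,\zeta^i\bar\eta^j\ ,\qquad
R(\zeta)\equiv T(\zeta,\bar\zeta)\,w(\zeta)\ .
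\ee
The operator $T$ with this kernel on $L^2(w\,d^2z)$ is an oblique
projection:
\be
Tg\in\alpha\Po_N\ ,\qquad g-Tg\perp\beta\Po_N\ .
\label{proj}
\ee
We call $y$ \emph{good} if $F_N(y)\ne0$ and
\be
\big|\partial_\zeta^i\partial_{\bar\zeta}^j\,T(\zeta,\bar\zeta)\big|\,
w(\zeta)\le e^{C_0\La}\qquad\mbox{for all }\zeta\in B,\ \ i,j<M\ .
\label{good}
\ee

\head{Lemma 2}
\emph{For a suitable $C_0$, almost surely and for all large $N$, the
points of $B^d$ that are not good have Lebesgue measure $O(N^{-6})$.}

\head{Proof}
The constants in this proof do not depend on the couplings. As a
polynomial in one of the variables $v_a$ or $\bar u_b$, $F_N$ has for its
leading coefficient the average with that factor removed. The empty
average is one. We remove the variables one at a time, each time excluding
discs of radius $N^{-4}$ about the zeros. This shows that
\be
|F_N(y)|\ge N^{-4(K+L)N}\ge e^{-N^2}
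\label{crude}
\ee
outside a subset of $B^d$ of measure $O(N^{-7})$.

Fix $y$, and one of the $O(N^8)$ indices $m$ for which $N^{-4}m$ is within
distance one of $B$. Condition on all couplings except $t=t_{N,m}$. With
$\varphi_m(z)=\varphi(N^4z-m)$ and $\lambda=\epsilon Ne^{-\La}\le1/N$,
consider
\be
I(t)\equiv\frac{\det G(t)}{\det G^0(0)}
=\Big\langle\prod_{i=1}^N\alpha(z_i)\overline{\beta(z_i)}\,
e^{-t\lambda\varphi_m(z_i)}\Big\rangle_{N,\,t=0}\ .
\ee
For the potential $Q_0$, the Cauchy--Schwarz inequality and Lemma 1(iv)
give $\langle\prod_i|\alpha\beta|(z_i)\rangle_N\le e^{CN}$. The
perturbation is bounded, so it changes the joint density by a factor of at
most $e^{CN^2}$. Hence the $j$-th Taylor coefficient of $I$ is at most
$e^{CN^2}/j!$ in modulus. The Taylor polynomial $\hat I$ of degree $N^3$
thus satisfies $|I-\hat I|+|I'-\hat I'|\le e^{-N^3}$ on $[-1,1]$.

With probability at least $1-N^{-16}$ we have
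$|\hat I'(t)|\le N^{22}|\hat I(t)|$. Indeed this is trivial if
$\hat I\equiv0$, and otherwise it holds whenever $t$ is at distance at
least $N^{-19}$ from all zeros of $\hat I$. Moreover
$|I(t)|\ge|F_N(y)|/e$. On this event eq.~(\ref{crude}) therefore implies
\be
\lambda\Big|\int\varphi_mR\,\Big|=\Big|\frac{I'(t)}{I(t)}\Big|
\le2N^{22}\ ,
\label{logder}
\ee
where the equality is
$\partial_t\log\det G=\mbox{tr}\,G^{-1}\partial_tG$.

For each $y$ the probability that eq.~(\ref{crude}) holds while
eq.~(\ref{logder}) fails for some $m$ is $O(N^{-8})$. By Fubini's theorem
the set of such $y$ has measure greater than $N^{-6}$ with probability
$O(N^{-2})$. By the Borel--Cantelli lemma this almost surely happens for
only finitely many $N$.

It remains to deduce eq.~(\ref{good}) from eq.~(\ref{logder}). Take a
closed square of side $1/N$ meeting $B$. The function
$T(\zeta,\bar\zeta)$ is a polynomial of degree at most $3N$ in two real
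variables. By Markov's inequality for polynomials its gradient on the
square is at most $CN^3$ times its maximum modulus there. Since
$|\nabla w|\le CNw$, the same is true of $R$. Let $\zeta_0$ maximize $|R|$
on the square. Some $\varphi_m$ is supported inside the square and within
distance $CN^{-4}$ of $\zeta_0$. On its support
$R=R(\zeta_0)(1+O(1/N))$, so eq.~(\ref{logder}) gives
$|R(\zeta_0)|\le CN^{29}e^{\La}$. Further applications of Markov's
inequality bound the derivatives, and powers of $N$ are absorbed in
$e^{C_0\La}$.\done

We call $y'$ \emph{typical} at size $N$ if $(z,y')$ is good for all
$z\in B$ outside a set of area $N^{-2}$. By Lemma 2 the other $y'$ have
measure $O(N^{-4})$. This is summable, so almost every $y'$ is typical for
all large $N$. For $d=1$ the condition simply holds for all large $N$.

\subsection{Slow variation}

Fix $y'$. Let $W$ denote the Wronskian of $k$ functions, and put
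\be
\alpha_0(\zeta)=\prod_{a\ge2}(v_a-\zeta)^{k_a}\ ,\qquad
{\cal V}=\alpha_0\Po_{N+k}\subset\Po_{N+M}\ ,\qquad
f(z)=\alpha_0(z)^kF_N(z,y')\ .
\ee
The following identity generalizes eq.~(\ref{R1}).

\head{Lemma 3}
\emph{Let $F_N(z,y')\ne0$ and let $T$ belong to $(z,y')$. For all
$g_1,\ldots,g_k\in{\cal V}$ and all $\zeta$,}
\be
f(z)\,W[g_1-Tg_1,\ldots,g_k-Tg_k](\zeta)
=f(\zeta)\,W[g_1,\ldots,g_k](z)\ .
\label{ident}
\ee

\head{Proof}
Define ${\cal L}:\Po_{N+k}\to\C^N$ by
$({\cal L}p)_j=\int p\,\bar\eta^j\alpha_0\bar\beta w\,d^2\eta$. It is onto
because $\det G\ne0$, so its kernel $E$ has dimension $k$. We compute in
two ways the determinant of
\[
p\mapsto\big({\cal L}p,\,p(\zeta),\ldots,p^{(k-1)}(\zeta)\big)\ .
\]
The polynomials $(\eta-\zeta)^j$, $j<k$, and $(\eta-\zeta)^k\eta^i$,
$i<N$, form a basis that is unitriangular with respect to the monomials.
In it the map is block triangular, and its determinant is a nonzero
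constant times $F_N(\zeta,y')$. In a fixed basis containing a basis of
$E$, the determinant is a nonzero constant times the Wronskian of the
latter at $\zeta$. Thus the Wronskian of any $k$ elements of $\alpha_0E$
is a constant multiple of $f$.

By eq.~(\ref{proj}) the polynomials $g_a-Tg_a$ lie in $\alpha_0E$. At $z$
their Wronskian equals that of the $g_a$, because each $Tg_a$ vanishes
there to order $k$. This gives eq.~(\ref{ident}).\done

We control $T$ only on the diagonal, so the $g_a$ have to be built from
the kernel at $\zeta$.

\head{Lemma 4}
\emph{For each $\zeta\in B$ there are $g_1,\ldots,g_k\in{\cal V}$ of the
form
\be
g_a=e^{-NU(\zeta)}\sum_{j<M}c_{aj}\,
\partial_{\bar\zeta}^j\ka_{N+M}(\cdot,\bar\zeta)\ ,\qquad
|c_{aj}|+\|g_a\|\le N^C\ ,
\label{ga}
\ee
and a point $\zeta^*$ with $|\zeta^*-\zeta|\le1/N$, such that
$|W[g_1,\ldots,g_k](\zeta^*)|\ge c\,e^{kNU(\zeta^*)}$.}

\head{Proof}
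Define ${\cal A}:\Po_{N+M}\to\C^M$ by
${\cal A}p=e^{-NU(\zeta)}(p^{(j)}(\zeta))_{j<M}$. By Lemma 1 and
eq.~(\ref{tail}) the polynomials $(\eta-\zeta)^jp_\zeta(\eta)$, $j<M$,
have norm at most $N^C$. Their images form a triangular matrix with
diagonal entries $j!$ and all entries bounded by $N^C$. So ${\cal A}$ has
a right inverse of norm at most $N^C$. For $g={\cal A}^*\mathbf c$ this
gives $|\mathbf c|\le N^C\|g\|$. Since
$\|g\|^2\le|\mathbf c|\,|{\cal A}g|$, also $\|g\|\le N^C|{\cal A}g|$.

The range of ${\cal A}^*$ consists of the linear combinations in
eq.~(\ref{ga}) and has dimension $M$. As ${\cal V}$ has codimension $M-k$,
their intersection has dimension at least $k$. Let $\tau=N^{-C_1}$ with
$C_1\ge1$. Choose $g_1,\ldots,g_k$ in the intersection so that the Taylor
polynomials of degree $M-1$ of
\[
\hat g_a(\xi)=e^{-NU(\zeta)}g_a(\zeta+\tau\xi)
\]
have orthonormal coefficient vectors. Then
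$|{\cal A}g_a|\le C\tau^{1-M}$ and $\|g_a\|\le N^C\tau^{1-M}$, with $C$
independent of $C_1$. By Lemma 1(i), $\hat g_a$ differs from its Taylor
polynomial by at most $N^C\tau$ on $|\xi|\le2$. We fix $C_1$ so large that
this tends to zero. The bounds in eq.~(\ref{ga}) follow.

Linearly independent polynomials have a nonzero Wronskian, and the
orthonormal $k$-tuples form a compact set. Hence
$\max_{|\xi|\le1}|W[\hat g_1,\ldots,\hat g_k]|\ge c$. Undoing the scaling
gives the point $\zeta^*$.\done

For a polynomial $p$ write $\psi_p=\log|p|-kNU$. The density of $\sigma$
is bounded, so $\nabla^2\psi_p\ge-CN$. Consequently, if $\psi_p\le A$ on
$D(x,t)$, then
\be
\frac1{\pi t^2}\int_{D(x,t)}|\psi_p-A|\ \le\ A-\psi_p(x)+CNt^2\ .
\label{submean}
\ee
Let $\omega$ be a smooth radial probability density supported in $D(0,r)$,
with $|\nabla\omega|\le Cr^{-3}$.

\head{Lemma 5}
\emph{If $y'$ is typical, then $|\nabla(\psi_f*\omega)|\le CNr$ on
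$S_{2r}$.}

\head{Proof}
Let $x\in S_{2r}$, and let $A=\psi_f(\zeta)$ be the maximum of $\psi_f$ on
the closure of $D(x,3r)$. Apply Lemma 4 at $\zeta$, and write
$W=W[g_1,\ldots,g_k]$. We have $\psi_W(\zeta^*)\ge-C$, while
$\psi_W\le C\log N$ on $B$ by Lemma 1(i). We use eq.~(\ref{submean}) on
$D(\zeta^*,5r)\supset D(x,r)$. It shows that $\psi_W\ge-C\La$ on at least
half of $D(x,r)$. This half has area greater than $N^{-2}$, so it contains
a point $z$ for which $(z,y')$ is good.

Let $T$ belong to this point. The kernel $\ka_{N+M}$ reproduces
$\beta\Po_N$, and therefore
\[
Tg_a=e^{-NU(\zeta)}\sum_{j<M}c_{aj}\,
\partial_{\bar\zeta}^jT(\cdot,\bar\zeta)\ .
\]
Since $\zeta\in S_{5r}$, we have $w(\zeta)^{-1}\le e^{2NU(\zeta)+C\La}$.
By eq.~(\ref{good}) and Lemma 1(i), the derivatives of order less than $k$
of $g_a-Tg_a$ at $\zeta$ are bounded by $e^{NU(\zeta)+C\La}$.
Eq.~(\ref{ident}) now yields
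\be
\psi_f(z)\ \ge\ \psi_f(\zeta)+\psi_W(z)-C\La\ \ge\ A-C\La\ .
\ee
The disc $D(z,2r)$ lies between $D(x,r)$ and $D(x,3r)$. Applying
eq.~(\ref{submean}) to it gives $\int_{D(x,r)}|\psi_f-A|\le C\La r^2$.
Hence
$|\nabla(\psi_f*\omega)(x)|=|((\psi_f-A)*\nabla\omega)(x)|
\le C\La/r=CNr$.\done

\subsection{Counting the zeros}

Let $y'$ be typical. Discarding a null set, we may assume that
$F_N(\cdot,y')$ has degree exactly $kN$ for every $N$. The measure
$\mu=\nabla^2\psi_f/2\pi$ equals $\nu_N-kN\sigma$ plus the $k(K-k)$ zeros
of $\alpha_0^k$. In particular $\mu(\C)=O(1)$. The smoothed measure
$\mu_r=\mu*\omega$ is non-negative outside $S_r$.

Take a cutoff $0\le\chi\le1$ equal to one on $S_r$ and to zero outside
$S_{2r}$, with $|\nabla\chi|\le1/r$. For any Lipschitz function
$0\le\gamma\le1$, integration by parts and Lemma 5 give
\be
\int\gamma\,d\mu_r\ \ge\ \int\gamma\chi\,d\mu_r\ \ge\
-CNr\int_{S_{2r}}|\nabla\gamma|\ -\ CN\int_{S_{2r}\setminus S}\gamma\ .
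\label{test}
\ee
For $D=D(x,\rho)$ put $\ell=\min(\rho+r,1)$ and
\[
\gamma_-(z)=\min\Big(1,\frac{(\rho-r-|z-x|)_+}{r}\Big)\ ,\qquad
\gamma_+(z)=\min\Big(1,\frac{(\rho+2r-|z-x|)_+}{r}\Big)\ .
\]
Then $\gamma_-*\omega\le1_D\le\gamma_+*\omega$. These three functions
agree outside an annulus that meets $B$ in a set of area at most $Cr\ell$,
and $\int_B|\nabla\gamma_\pm|\le C\ell$. The negative part of $\mu$ has
density at most $CN$, so
\be
\int\gamma_-\,d\mu_r-CNr\ell\ \le\ \mu(D)\ \le\
\int\gamma_+\,d\mu_r+CNr\ell\ .
\ee
The zeros of $\alpha_0^k$ can be absorbed in $Nr\ell\ge\La$. Thus
eq.~(\ref{test}) with $\gamma=\gamma_-$ gives, for every disc,
\be
\nu_N(D)-kN\sigma(D)\ \ge\ -CNr\ell-CN\,|D\cap(S_{2r}\setminus S)|\ .
\label{lower}
\ee
This contains the lower bounds in eqs.~(\ref{global}) and (\ref{local}).
The upper bound in eq.~(\ref{global}) follows from eq.~(\ref{test}) with
$\gamma=1-\gamma_+$, together with $\mu(\C)=O(1)$. If $D\subset S$, then
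$\gamma_+$ is supported in $S_{2r}$, and Lemma 5 gives directly
$\int\gamma_+\,d\mu_r\le CNr\ell$. This is the upper bound in
eq.~(\ref{local}). Uniform convergence of probability measures on all
discs implies weak convergence, and Theorem 1 is proved.\done

\section{Applications}\label{appl}

If every determinant in eq.~(\ref{F}) could be replaced by its typical
modulus $e^{NU}$, we would have $\Phi_N=o(N)$. We refer to this as
large-$N$ factorization. In the Ginibre ensemble it fails already for one
determinant, where $\Phi_N(z)=N(\log|z|+\frac12-\frac12|z|^2)$ in the unit
disc. For a typical potential it holds for all products.

\head{Theorem 2}
\emph{Let $Q_0$ be admissible and let $Q$ be given by eq.~(\ref{Q}). With
probability one, for all exponents and every disc $B$,
\be
\int_{B^d}|\Phi_N|=o(N)\ .
\ee
If in addition $\nabla^2Q>0$ on $S$, the integral is $O(\sqrt{N\La_N})$.}

\head{Proof}
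We first note that $\nabla^2Q>0$ on $S$ implies, for small $t$ and every
disc,
\be
|D(x,\rho)\cap(S_t\setminus S)|\le Ct\rho\ .
\label{edge}
\ee
The argument is due to Caffarelli \cite{Caf}. By compactness we may assume
$\rho\le1$ and $x\in S_2$. Let $g$ be one of the two first partial
derivatives of $Q-2U$. It is locally Lipschitz and vanishes on $S$, so
$|g|<C_2t$ on $S_t$. Outside $S$ its Laplacian is bounded on bounded sets.
Let $\hat g$ be $g$ truncated to $[-C_2t,C_2t]$, and let $\chi\ge0$ be a
standard cutoff between $D(x,\rho)$ and $D(x,2\rho)$. As $\chi\hat g$ is
Lipschitz and vanishes on $S$,
\[
\int_{\C\setminus S}\chi\,|\nabla\hat g|^2
=-\int_{\C\setminus S}\hat g\,(\chi\nabla^2g+\nabla\chi\cdot\nabla g)
\le Ct\rho\ .
\]
On $S_t\setminus S$ we have $\hat g=g$ and
$\nabla^2(Q-2U)=\nabla^2Q\ge c$. Summing over the two choices of $g$
proves eq.~(\ref{edge}).

We turn to $\Phi_N$, enlarging $B$ as in Section \ref{zeros}. After complex
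conjugation if necessary, $v_1$ is present. Let $\Phi_N'(y')$ be the
function (\ref{Phi}) with this factor removed. It is finite for almost
every $y'$. The function $z\mapsto\Phi_N(z,y')$ is subharmonic outside $S$
and tends to $\Phi_N'(y')$ at infinity. It therefore attains its maximum
$A\ge\Phi_N'(y')$ at some $z_0\in S$. Jensen's formula reads
\be
\int_0^{2\pi}\Phi_N(z_0+te^{i\theta},y')\,\frac{d\theta}{2\pi}-A
=\int_0^t n(\rho)\,\frac{d\rho}{\rho}\ ,\qquad
n(\rho)\equiv(\nu_N-kN\sigma)(D(z_0,\rho))\ .
\label{jensen}
\ee
We use it for $t\le\mbox{diam}\,B$. The trivial bound
$n(\rho)\ge-CN\rho^2$ makes the right hand side at least $-CN$.

For typical $y'$, eq.~(\ref{lower}) improves this to
$n(\rho)\ge-CN\min(\rho^2,\delta_N)$. The right hand side is then at least
$-C{\cal E}_N$, with ${\cal E}_N=N\delta_N\log(1/\delta_N)=o(N)$. If
eq.~(\ref{edge}) holds, eq.~(\ref{lower}) for $\rho\ge r$ and the trivial
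bound for $\rho<r$ give $n(\rho)\ge-CNr\rho$. In that case we may take
${\cal E}_N=Nr=\sqrt{N\La_N}$.

We have $\Phi_N(\cdot,y')\le A$ everywhere, and $B$ lies in the disc of
radius $\mbox{diam}\,B$ about $z_0$. So the mean of $\Phi_N(\cdot,y')$
over $B$ is at least $\Phi'_N(y')-C{\cal E}_N$ for typical $y'$. For the
other $y'$, which have measure $O(N^{-4})$, it is at least
$\Phi'_N(y')-CN$. We average over $y'$ and use induction on $d$, starting
from $\Phi_N=0$ for the empty product. The result is
$\int_{B^d}\Phi_N\ge-C{\cal E}_N$. Together with Lemma 1(iv) this proves
the theorem.\done

In QCD the severity of the sign problem is measured by the average phase
of the determinants. Let $\Theta_N(y)$ be $|F_N(y)|$ divided by the
expectation value of the modulus of the product in eq.~(\ref{F}). The
Cauchy--Schwarz inequality and Lemma 1(iv) give
$N^{-C}e^{\Phi_N}\le\Theta_N\le1$. We obtain:

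\head{Corollary 1}
\emph{Theorem 2 remains true with $\log\Theta_N$ in place of $\Phi_N$.}

\section{The size of the correction at large-$N$}\label{sharp}

Some cancellation takes place for every potential. For one determinant and
one conjugate, the following statement is the analogue in our setting of
Christ's kernel bound \cite{Ch13}. We give a direct proof, which needs
only three derivatives and covers all products.

\head{Theorem 3}
\emph{Let $Q$ be any admissible potential, let $D$ be a closed disc in the
interior of $S$ on which $\nabla^2Q>0$, and let $d_0>0$. Then for large
$N$
\be
\Phi_N(y)\le-c\sqrt{N\log N}\ ,
\ee
uniformly for $y$ in a bounded set with $v_1\in D$ and
$|v_1-u_b|\ge d_0$ for all $b$.}

\head{Proof}
Let $q(\zeta)=1$, or $q(\zeta)=\zeta-u$ with $u$ in a bounded set. Let
$p\in\Po_{N+M}$ be orthogonal to $q\Po_N$. We claim that
\be
|p(z)|\le\|p\|\,e^{NU(z)-c\sqrt{N\log N}}
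\label{decay}
\ee
for $z\in D$, provided that $|z-u|\ge d_0$ in the second case.

Normalize $\|p\|=1$. Choose $d_1<d_0/2$ so that the closed
$d_1$-neighbourhood of $D$ has the same properties as $D$. For
$|x-z|\le d_1$ we introduce, as in \cite{IT}, the Cauchy transform
\be
\Psi(x)=\frac1{\pi q(x)}\int
\frac{q(\zeta)\overline{p(\zeta)}\,w(\zeta)}{x-\zeta}\,d^2\zeta\ ,\qquad
\bar\partial\Psi=\bar p\,w\ .
\ee
With $p_x$ from Lemma 1(ii), the quotient
$(p_x(\zeta)-p_x(x))/(\zeta-x)$ lies in $\Po_N$. By orthogonality we may
thus insert the factor $p_x(\zeta)/p_x(x)$ under the integral. We bound
the part $|\zeta-x|\le1$ by Lemma 1(i), and the rest by the
Cauchy--Schwarz inequality and eq.~(\ref{tail}). This gives
$|\Psi|\le N^Ce^{-NU}$, and hence
\be
{\cal M}\equiv|p|\,w^{1/2}+\sqrt N\,|\Psi|\,w^{-1/2}\le N^C
\qquad\mbox{for }|x-z|\le d_1\ .
\label{apriori}
\ee

Let $\rho=C_3\sqrt{\log N/N}$ with $C_3$ large. Consider a disc
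$D(x,\rho)\subset D(z,d_1)$, and let ${\cal M}^*$ be the supremum of
${\cal M}$ on it. Shift $x$ to the origin and write
$Q=2\,\mbox{Re}\,g+\lambda|\zeta|^2+O(|\zeta|^3)$, with $g$ a holomorphic
quadratic polynomial and $c\le\lambda\le C$. Replacing $(p,\Psi,w)$ by
$(pe^{-Ng},\Psi e^{Ng},w|e^{Ng}|^2)$ preserves both ${\cal M}$ and the
equation $\bar\partial\Psi=\bar pw$. Since $N\rho^3\to0$, we then have
$w=e^{-N\lambda|\zeta|^2}(1+O(N|\zeta|^3))$ on the disc. The formulas of
Stokes and Cauchy--Pompeiu give
\be
\int_{|\zeta|<\rho}\bar p\,w=\frac1{2i}\oint\Psi\,d\zeta\ ,\qquad
\Psi(0)=\frac1{2\pi i}\oint\frac{\Psi}{\zeta}\,d\zeta
-\frac1\pi\int_{|\zeta|<\rho}\frac{\bar p\,w}{\zeta}\ .
\ee
For large $C_3$ both contour integrals are $O(N^{-2}{\cal M}^*)$. In the
two area integrals we replace $w$ by $e^{-N\lambda|\zeta|^2}$, at a cost
of $O(N^{-3/2}{\cal M}^*)$ and $O(N^{-1}{\cal M}^*)$, respectively. By
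rotational symmetry the first then equals
$\overline{p(0)}\,\pi(1+o(1))/(N\lambda)$ and the second vanishes. We
conclude that
\be
{\cal M}(x)\le CN^{-1/2}\sup_{D(x,\rho)}{\cal M}\ .
\ee
Iterating this $\lfloor d_1/\rho\rfloor$ times and using
eq.~(\ref{apriori}) proves eq.~(\ref{decay}).

In eq.~(\ref{AV}), or in its conjugate when $K<L$, the variable $v_1$
occupies one row or column. Its entries are values at $v_1$ of polynomials
$P_n$ with $n\ge N$, or of kernels $\ka_n(\cdot,\bar u_b)$ with $n>N$. The
former are orthogonal to $\Po_N$. The latter are orthogonal to
$(\zeta-u_b)\Po_N$ and have norm at most $N^Ce^{NU(u_b)}$. So this whole
row or column gains a factor $e^{-c\sqrt{N\log N}}$. We finish by
averaging over small circles as in Lemma 1(iv), using eq.~(\ref{decay})
with a slightly larger $D$ and smaller $d_0$.\done

When $\nabla^2Q>0$ on $S$, the boundary of $S$ has area zero \cite{Caf},
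so discs $D$ as in Theorem 3 exist. Combining Theorems 2 and 3 we obtain:

\head{Corollary 2}
\emph{Let $Q_0$ be admissible and let $Q$ be given by eq.~(\ref{Q}) with
$\La_n=(4s+2)\log n$, $s\ge3$. Almost surely, if $\nabla^2Q>0$ on $S$,
then for every non-empty product, every disc $B\supset S$ and all large
$N$,}
\be
c\sqrt{N\log N}\ \le\ \int_{B^d}|\Phi_N|\ \le\ C\sqrt{N\log N}\ .
\ee
This applies for example to the Ginibre and elliptic Gaussian potentials
$Q_0$ with any sufficiently small $\epsilon>0$.

\section{Conclusions}

For almost every smooth potential, in the sense of eq.~(\ref{Q}), the
zeros of averaged characteristic polynomials and the complex eigenvalues
have the same limiting density, just as on the real line. The collapse of
the zeros in the solved models rests on exponentially large cancellations
that an arbitrarily small smooth change of the potential destroys. Under
the assumptions of Corollary 2, what remains of them is a term of order
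$\sqrt{N\log N}$ in the exponent.

The theorem on the zeros is an almost sure statement. It does not exhibit
an explicit potential, and it says nothing about polynomial or other
real-analytic potentials. It would be interesting to find a deterministic
condition on $Q$ that implies eq.~(\ref{good}) for most arguments, since
this is the only place where randomness enters. The arrangement of the
zeros at distances below $r_N$ also remains open.

\end{document}
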